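# Sharp and Dimension-Free Tolerances for Eigendecompositions of Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much statistical accuracy a given numerical tolerance can cost when an iterative eigensolver is applied to a low-rank matrix observed with noise. We find the largest and smallest errors of an accepted output, with exact leading constants, and we show that the solver's own vectors are guaranteed to lose nothing if and only if the residual is small compared with the noise level. We then show that adding the residual back to the output, which needs no further product with the matrix, relaxes the tolerance from $o(n^{-1/2})$ to $o(1)$. When the rows have equal total variance, a fixed tolerance $\epsilon$ then inflates the error by a worst-case factor of exactly $\sqrt{(1+\epsilon)/(1-\epsilon)}$. For Gaussian noise, no other use of the output does better. The results allow sparse noise, growing rank, and an indefinite mean with any condition number.

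## 1. Introduction

The leading eigenvectors of a large data matrix are almost always computed iteratively, and the iteration must be told when to stop. If the matrix is random, even its exact eigenvectors only estimate those of its mean. The tolerance should therefore be judged by its effect on the error of estimation.

Let $A$ be a symmetric random matrix of order $n$ with independent entries and mean $P=USU^\top$ of rank $d$. A solver returns orthonormal vectors $\hat U$ and approximate eigenvalues $\hat S$, with residual $R=A\hat U-\hat U\hat S$. Its error is
$$\operatorname{err}(\hat U)=\min_{W\text{ orthogonal}}\|\hat U-UW\|_F .$$
Athreya et al. (2016, Theorem 5.1) treat positive semidefinite $P$ of fixed rank, with eigenvalues and row variances of order $n$. For outputs with $\|R\|_2/\|A\|_2+\|\hat S^{-1}\|_2\le\epsilon=o(n^{-1/2})$, they prove
$$\frac{C(P)}{\sqrt{\|A\|_2}}-O\Big(\frac{\log n}{n}+\epsilon\Big)\le \operatorname{err}(\hat U)\le \frac{C(P)}{\sqrt{\lambda_d(A)}}+O\Big(\frac{\log n}{n}+\epsilon\Big),\tag{1.1}$$
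where $C(P)$ is explicit and of constant order. Tolerances below this scale thus cannot improve the order of the error. The two sides of (1.1) have different constants, and the result does not say whether so small a tolerance is needed.

The error at zero tolerance is known for random dot product graphs of fixed rank (Tang et al., 2017). Later work follows particular algorithms. Zhang and Tang (2022) obtain error rates for randomized SVD, Zhang (2026) treats polynomial methods from a Gaussian start, and Li et al. (2025) show that a few subspace iterations make distributed PCA efficient. As in (1.1), we assume nothing about the algorithm beyond its stopping test. The output may depend on the noise in any way.

We have three main results. Let $\sigma^2$ be the largest row sum of the variances.

1. We replace (1.1) by an asymptotically exact description of the attainable errors (Theorem 5.1). The condition $\|R\|_2=o(\sigma)$ is necessary and sufficient to guarantee the accuracy of the exact eigenvectors, whatever the rank and condition number.
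2. We consider the test
$$\|R\hat S^{-1}\|_2+\nu\|\hat S^{-1}\|_2\le\epsilon,\tag{1.2}$$
where $\nu$ is a crude bound on $\|A-P\|_2$, and report an orthonormal basis for the range of $\hat U+R\hat S^{-1}$. Now $\epsilon\to0$, however slowly, is necessary and sufficient. For equal row variances we find the exact price of every fixed $\epsilon<1$ (Theorem 5.3).
3. This price cannot be lowered by any other choice of vectors from the range of $[\hat U,A\hat U]$. For Gaussian noise it cannot be lowered by any function of the output (Theorem 5.5).

The correction is the step of subspace iteration that the stopping test has already paid for, since $\hat U+R\hat S^{-1}=A\hat U\hat S^{-1}$. The device is classical. See Ericsson and Ruhe (1980) and Jia and Elsner (2000) for related corrections, and Nakatsukasa and Tang (2026) for deterministic bounds on extraction from the range of $A\hat U$. Abbe et al. (2020) analyze one such step started at the true $U$. Our contribution is the exact statistical effect of the step from an arbitrary accepted output, and its optimality.

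Section 2 describes the model. Sections 3 and 4 treat the statistical and numerical errors, and Section 5 combines them. Section 6 specializes to block models. Proofs are in Appendix A.

## 2. Setting and notation

We write $|\cdot|$ for Euclidean length, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. All model parameters may depend on $n$.

**Model 1.** Let $A=P+E$ and $P=USU^\top$. Here $U=[u_1,\dots,u_d]$ has orthonormal columns, and $S$ is diagonal and invertible. The matrix $E$ is symmetric. Its entries $E_{ij}$, $i\le j$, are independent and centered, with variances $\sigma_{ij}^2$ and $|E_{ij}|\le\beta$.

Put $D=\mathbb E E^2=\operatorname{diag}(\sum_j\sigma_{ij}^2)$, and define
$$\sigma^2=\max_iD_{ii},\qquad \mu^2=\min_iD_{ii},\qquad \sigma_*=\max_{ij}\sigma_{ij},\qquad \lambda=\min_j|S_{jj}|,$$
$$\Gamma=U^\top DU,\qquad L=\|S^{-1}\|_F,\qquad \tau=\|\Gamma^{1/2}S^{-1}\|_F .$$
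Then $\mu L\le\tau\le\sigma L$. We will see that $\tau$ is the error of the exact eigenvectors.

**Assumption 1.** For a constant $c_0>0$ we have $\mu\ge c_0\sigma$, and
$$\sigma/\lambda\to0,\qquad \beta\sqrt{\log n}/\sigma\to0,\qquad d\sigma_*^2/\sigma^2\to0 .$$

This is assumed throughout. We call the noise *balanced* if $\mu/\sigma\to1$, in which case $\tau=(1+o(1))\sigma L$. Fix a sequence $\ell$ with $\ell/\sqrt{\log n}\to\infty$ and $\beta\ell/\sigma\to0$, and set
$$\delta=\frac\sigma\lambda+\frac{\beta\ell+\sqrt d\,\sigma_*}{\sigma}\to0 .$$
Since $\sigma^2\le n\sigma_*^2$, we have $d=o(n)$ and $\delta\ge n^{-1/2}$. The setting of (1.1) is a special case, with $\delta=O(\ell/\sqrt n)$.

**Definition 2.1.** An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-c})$ for every $c$. A random quantity is $o(1)$ w.o.p. if it is w.o.p. bounded in absolute value by a deterministic null sequence.

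Constants $c,C$, and those in $O(\cdot)$, depend only on $c_0$ and on parameters declared fixed.

Let $\nu$ be a number, possibly computed from $A$, with $\|E\|_2\le\nu=o(\lambda)$ w.o.p. In the setting of (1.1), $\nu=3\beta\sqrt n$ will do.

A *pair* consists of an $n\times d$ matrix $\hat U$ with orthonormal columns and an invertible diagonal matrix $\hat S$. A symmetric $\hat S$ can be made diagonal by rotating $\hat U$, which changes none of the norms below. For $r\ge0$ and $0<\epsilon<1$, the accepted pairs are
$$\mathcal A(r)=\{(\hat U,\hat S):\ \|R\|_2\le r,\ (r+\nu)\|\hat S^{-1}\|_2\le\tfrac12\},$$
$$\mathcal B(\epsilon)=\{(\hat U,\hat S):\ (1.2)\text{ holds}\}.$$
The use of $\|\hat S^{-1}\|_2$ to exclude the wrong eigenspace is due to Athreya et al. (2016). We write $\operatorname{err}(A\hat U)$ for the error of an orthonormal basis of the range of $A\hat U$, and we put
$$t=\frac{\epsilon}{\sqrt{1-\epsilon^2}},\qquad \kappa=\sqrt{\frac{1+\epsilon}{1-\epsilon}} .$$

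Finally, let $\Pi=UU^\top$, $\Pi_\perp=I-\Pi$, and
$$\mathcal Z(r)=\{Z\in\mathbb R^{n\times d}:\ U^\top Z=0,\ \|Z\|_2\le r\}.$$
A matrix has *slope* $V$ if $U^\top V=0$ and its range is that of $U+V$. The singular values of $V$ are the tangents of the canonical angles between this range and that of $U$.

## 3. Statistical error bounds

Two extremal problems for the noise govern our results. The first concerns the uncorrected output. Let $F_+(r)$ and $F_-(r)$ be the maximum and minimum of
$$\|(\Pi_\perp EU+Z)S^{-1}\|_F,\qquad Z\in\mathcal Z(r).$$
Let $e_+(r)$ and $e_-(r)$ be the maximum and minimum of $\|(\Gamma^{1/2}+Z)S^{-1}\|_F$ over $d\times d$ matrices with $\|Z\|_2\le r$. These two numbers are deterministic.

**Theorem 3.1.** W.o.p., $|F_\pm(r)-e_\pm(r)|\le C\delta(\sigma+r)L$ for all $r\ge0$. Moreover,
$$e_+(r)^2=\tau^2+2r\,\|\Gamma^{1/2}S^{-2}\|_*+r^2L^2 .\tag{3.1}$$

The second problem concerns the corrected output. Let $\Psi_+$ and $\Psi_-$ be the maximum and minimum of
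$$\Psi(V)=\|\Pi_\perp E(U+V)S^{-1}\|_F,\qquad V\in\mathcal Z(t).$$

**Theorem 3.2.** Fix $\epsilon\in(0,1)$. W.o.p. the following hold.

(a) $|\Psi_\pm-\tau|\le(2t+o(1))\sigma L$ and $\Psi_+\le(\kappa+o(1))\sigma L$.

(b) $\Psi_+^2\ge(1-o(1))(\tau^2+t^2\mu^2L^2)$.

(c) If the noise is balanced, then $\Psi_\pm=(\kappa^{\pm1}+o(1))\tau$.

For a nonsymmetric matrix with i.i.d. Gaussian entries, the upper constant $\kappa=\sqrt{1+t^2}+t$ also follows from the Chevet–Gordon inequality (Gordon, 1985). To treat symmetric, sparse noise and to construct extremizers, we use the spectral measure of $E$ instead. The proofs are in Appendix A.1 and A.2.

## 4. Numerical error bounds

The results of this section are deterministic and hold for any symmetric $E$ with $\|E\|_2\le\nu$. Each includes a converse, so nothing is lost in passing from the stopping tests to the problems of Section 3. The proofs are in Appendix A.3.

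**Theorem 4.1.** Suppose $r+\nu\le c\lambda$, with $c$ small enough. The set of errors $\operatorname{err}(\hat U)$ over $\mathcal A(r)$ is within Hausdorff distance $C(\|E\|_2+r)^2L/\lambda$ of the interval $[F_-(r),F_+(r)]$.

**Theorem 4.2.** If $(\hat U,\hat S)\in\mathcal B(\epsilon)$, then $\hat U$ has a slope $V\in\mathcal Z(t)$. If in addition $\epsilon$ is fixed and $\nu=o(\lambda)$, then uniformly over these pairs
$$\operatorname{err}(A\hat U)=\Psi(V)+o(\|E\|_2L).$$
Conversely, under these conditions, for fixed $t'<t$ and large $n$, every $V\in\mathcal Z(t')$ is the slope of a pair in $\mathcal B(\epsilon)$.

## 5. Optimal numerical tolerance

We begin with the sharp form of (1.1). The proofs for this section are in Appendix A.4.

**Theorem 5.1.** W.o.p., simultaneously for $0\le r\le c\lambda$,
$$\Big|\sup_{\mathcal A(r)}\operatorname{err}(\hat U)-e_+(r)\Big|+\Big|\inf_{\mathcal A(r)}\operatorname{err}(\hat U)-e_-(r)\Big|\le C\Big(\delta+\frac r\lambda\Big)(\sigma+r)L .$$

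**Corollary 5.2.** Let $r=o(\lambda)$. The largest error over $\mathcal A(r)$ is $(1+o(1))\tau$ w.o.p. if and only if $r=o(\sigma)$. For balanced noise it is $(1+o(1))(1+r/\sigma)\tau$ w.o.p.

**Remark 1.** Any output covered by (1.1) lies in $\mathcal A(\epsilon\|A\|_2)$ w.o.p. Since $|e_\pm(r)-\tau|\le rL$, Theorem 5.1 with $\ell=\log n$ gives
$$\operatorname{err}(\hat U)=\tau+O(\log n/n+\epsilon).$$
Here $C(P)^2=\operatorname{tr}(S^{-1}\Gamma)$, so $C(P)/\sqrt{\|P\|_2}\le\tau\le C(P)/\sqrt\lambda$. Together with Weyl's inequality, this implies (1.1). In general, the critical relative tolerance is $\sigma/\|A\|_2$. It has the order $\|A\|_2^{-1/2}$ only when $\sigma^2\asymp\|A\|_2$.

For the corrected output, the tolerance no longer depends on the dimension.

**Theorem 5.3.** Fix $\epsilon\in(0,1)$. W.o.p. the following hold.

(a) Every pair in $\mathcal B(\epsilon)$ satisfies
$$|\operatorname{err}(A\hat U)-\tau|\le(2t+o(1))\sigma L,\qquad \operatorname{err}(A\hat U)\le(\kappa+o(1))\sigma L .$$

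(b) Some pair in $\mathcal B(\epsilon)$ has $\operatorname{err}(A\hat U)^2\ge(1-o(1))(\tau^2+t^2\mu^2L^2)$.

(c) If the noise is balanced, then
$$\sup_{\mathcal B(\epsilon)}\frac{\operatorname{err}(A\hat U)}{\tau}=\sqrt{\frac{1+\epsilon}{1-\epsilon}}+o(1),\qquad \inf_{\mathcal B(\epsilon)}\frac{\operatorname{err}(A\hat U)}{\tau}=\sqrt{\frac{1-\epsilon}{1+\epsilon}}+o(1).$$

**Corollary 5.4.** Let $\epsilon_n<1$ be a deterministic sequence with $\epsilon_n\ge2\nu/\lambda$ w.o.p., so that the exact eigenvectors are accepted. The largest value of $\operatorname{err}(A\hat U)$ over $\mathcal B(\epsilon_n)$ is $(1+o(1))\tau$ w.o.p. if and only if $\epsilon_n\to0$.

**Remark 2.** The tolerances in (1.1) and (1.2) are on the same scale. Take the setting of (1.1) and a pair in $\mathcal B(1/2)$. The singular values of $A\hat U\hat S^{-1}$ lie in $[1/2,3/2]$, and those of $A\hat U$ are of order $n$. Hence all entries of $\hat S$ are of order $n$ in absolute value, and the left side of (1.2) is of order $\|R\|_2/\|A\|_2+n^{-1/2}$. The admissible residual has grown by a factor of order $\sqrt n$.

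Next we show that the correction makes the best possible use of the output.

**Theorem 5.5.** Fix $\epsilon\in(0,1)$.

(a) Suppose the noise is balanced. W.o.p. there is a pair in $\mathcal B(\epsilon)$ such that every $n\times d$ orthonormal $\check U$ with columns in the range of $[\hat U,A\hat U]$ has $\operatorname{err}(\check U)\ge(\kappa-o(1))\tau$.

(b) Let $E$ instead be a Gaussian orthogonal ensemble (GOE) matrix with row variance $\sigma^2$. Let $d=o(n)$, $\sigma/\lambda\to0$ and $\nu=3\sigma$. For every $S$ and every measurable rule $\Phi$ with orthonormal $n\times d$ values, there is a deterministic $U$ such that, with probability tending to one,
$$\sup_{\mathcal B(\epsilon)}\operatorname{err}\big(\Phi(\hat U,\hat S,A\hat U)\big)\ge(\kappa-o(1))\tau .$$

The relaxed tolerance also suffices for the scaled embedding $X=US^{1/2}$, if we report the Nyström factor. The scaled version of (1.1) in Athreya et al. (2016) requires $\epsilon=o(n^{-1/2})$ and leaves a factor of two on each side.

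**Corollary 5.6.** Let $P$ be positive semidefinite, and put $C(P)^2=\operatorname{tr}(S^{-1}\Gamma)$. W.o.p., for every $\epsilon\le1/2$ and every pair in $\mathcal B(\epsilon)$, the matrix $\tilde X=A\hat U(\hat U^\top A\hat U)^{-1/2}$ is well defined and
$$\min_W\|\tilde X-XW\|_F=(1+O(\epsilon+\delta))\,C(P).$$

**Remark 3.** Our lower bounds concern what a stopping test guarantees in exact arithmetic. A particular solver may do better than the worst accepted pair. We do not treat bounded signal-to-noise ratios $\lambda/\sigma$. For unbalanced noise, Theorem 5.3 identifies the critical tolerance but not the exact constant.

## 6. Stochastic block models

Consider $d\ge2$ blocks of equal size, with edge probability $p$ within blocks and $p'$ between blocks. Suppose $p,p'\le1/2$, and that $p/p'\ne1$ is a fixed positive constant. The noise is balanced, with
$$\sigma^2\asymp np,\qquad \sigma_*^2\asymp p,\qquad \lambda=n|p-p'|/d .$$
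Assumption 1 therefore holds whenever $np/(\log n+d^2)\to\infty$. The condition number of $P$ is of order $d$, and $P$ is indefinite if $p<p'$. By Chernoff's inequality and (A.2) below, we may take $\nu$ to be three times the square root of the maximum degree.

For the uncorrected output, relative tolerance $o((np)^{-1/2})$ is necessary and sufficient. For the corrected output, $\epsilon=0.01$ asymptotically costs at most a factor $\kappa<1.0101$, for every admissible sparsity and number of blocks.

Deleting self-loops changes $E$ by at most $1\le\delta\sigma$ in spectral norm. This changes $F_\pm$ and $\Psi_\pm$ by $O(\delta\sigma L)$, so Theorems 5.1 and 5.3 also hold for loopless graphs.

## Appendix A. Proofs of results

Write $E=\sum_a\xi_aB_a$, where $a$ ranges over unordered pairs $\{i,j\}$. Here $B_a=e_ie_j^\top+e_je_i^\top$ if $i\neq j$, and $B_a=e_ie_i^\top$ if $i=j$. Let $s_a=\mathbb E\xi_a^2$, and let $\pi_a=B_a^2$, the projection onto coordinates $i,j$. For any matrix $T$ and vector $y$,
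$$\sum_as_a\pi_a=D,\qquad \sum_as_a|TB_ay|^2\le2\sigma_*^2\|T\|_F^2|y|^2 .\tag{A.1}$$

We use two published results. First, Latała et al. (2018, Theorem 4.8) give, for all integers $k\geq1$,
$$(\mathbb E\|E\|_2^{2k})^{1/2k}\le n^{1/k}(2\sigma+C\beta\sqrt k).$$
Taking $k=\lceil\ell^2\rceil$ and applying Markov's inequality yields
$$\mathbb E\|E\|_2^2\le C\sigma^2,\qquad \|E\|_2\le(2+o(1))\sigma\ \text{ w.o.p.}\tag{A.2}$$
Second, if $F(E)$ is convex and $K$-Lipschitz in the Frobenius norm, then (Talagrand, 1996)
$$\mathbb P(|F-\operatorname{med}F|>s)\le4\exp(-cs^2/K^2\beta^2).\tag{A.3}$$
Thus $F$ is w.o.p. within $O(K\delta\sigma)$ of its mean. If $F\ge0$, it is also within that distance of its root mean square.

For a deterministic unit vector $x$, (A.1) gives $\mathbb E|Ex|^2=x^\top Dx$ and $\mathbb E|\Pi Ex|^2\le2d\sigma_*^2$. Hence w.o.p.
$$|\Pi Ex|=O(\delta\sigma),\qquad |\Pi_\perp Ex|=|D^{1/2}x|+O(\delta\sigma).\tag{A.4}$$
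All these probability bounds are uniform in $x$, so they survive a union bound over polynomially many vectors.

### A.1. Proof of Theorem 3.1

Let $M=U^\top E\Pi_\perp EU$. Since $n\ge2d$, we can write $\Pi_\perp EU=JM^{1/2}$, where $J$ has orthonormal columns orthogonal to $U$.

Replace $M$ by $\Gamma$ in the problems defining $F_\pm$. The minimum becomes $e_-(r)$, because replacing $Z$ by $JJ^\top Z$ cannot increase the objective. The squared objective is
$$\tau^2+2\operatorname{tr}(Z^\top J\Gamma^{1/2}S^{-2})+\operatorname{tr}(S^{-2}Z^\top Z).$$
Both variable terms are maximized by $Z=rJW$, where $W$ is the orthogonal polar factor of $\Gamma^{1/2}S^{-2}$. So the maximum becomes $e_+(r)$, and (3.1) holds. Consequently
$$|F_\pm(r)-e_\pm(r)|\le\|(M^{1/2}-\Gamma^{1/2})S^{-1}\|_F .\tag{A.5}$$

We bound the expectation of the right side. We have $M-\Gamma=U^\top(E^2-D)U-(U^\top EU)^2$, and
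$$E^2-D=\sum_a(\xi_a^2-s_a)\pi_a+\sum_{a<b}\xi_a\xi_b(B_aB_b+B_bB_a).$$
The terms within each sum are uncorrelated. Apply the two sums to a deterministic unit vector and project by $\Pi$. By (A.1), the second moments are at most $\beta^2\sigma^2$ and $4d\sigma_*^2\sigma^2$, respectively.

For deterministic $T$, we also have $\|(U^\top EU)^2T\|_F\le\|E\|_2\|\Pi EUT\|_F$. By Cauchy–Schwarz, (A.1) and (A.2), it follows that
$$\mathbb E\|(M-\Gamma)T\|_F\le C\delta\sigma^2\|T\|_F .$$
Since $\Gamma\succeq\mu^2I$, the solution formula for Sylvester's equation gives
$$M^{1/2}-\Gamma^{1/2}=\int_0^\infty e^{-sM^{1/2}}(M-\Gamma)e^{-s\Gamma^{1/2}}\,ds .$$
The right side of (A.5) therefore has expectation at most $C\delta\sigma^2L/\mu=O(\delta\sigma L)$.

Both $F_+(r)$ and $F_-(r)$ are convex and $L$-Lipschitz in $E$. Indeed, the first is a supremum of convex functions, and the second is the distance from a linear image of $E$ to a convex set. So (A.3) proves the claim for each fixed $r$.

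Both sides are also $L$-Lipschitz in $r$. A grid of mesh $\delta\sigma$, with at most $n+1$ points, handles all $r\le\sigma/\delta$. For $r>\sigma/\delta$, (A.5) is at most $(\|E\|_2+\sigma)L\le4\delta rL$ w.o.p. ∎

### A.2. Proof of Theorem 3.2

Rescale so that $\sigma=1$. Let $\langle f\rangle$ be the integral of $f$ against the semicircle law on $[-2,2]$.

The next lemma is a global isotropic semicircle law (compare Knowles and Yin, 2013). We need it for sparse noise, for projections of growing rank, and with overwhelming probability, so we give a proof. Step 1 is the standard resolvent method, as in Khorunzhy et al. (1996).

**Lemma A.1.** Suppose $\sigma=1$, $\mu\to1$, $\beta\sqrt{\log n}\to0$ and $d\sigma_*^2\to0$. Let $f$ be fixed and continuous on a neighborhood of $[-2,2]$. Then w.o.p.
$$\max_j|\Pi f(E)u_j-\langle f\rangle u_j|=o(1).$$
In particular, $|f(E)u_j|^2=\langle f^2\rangle+o(1)$ for real $f$, uniformly in $j$.

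*Proof.* By (A.2) we may take $f\in C[-3,3]$. Put $m(z)=\langle(z-\cdot)^{-1}\rangle$.

The functions $(z-x)^{-1}$ span a dense subspace of $C[-3,3]$, both when $z$ ranges over $\operatorname{Im}z\ge2$ and when it ranges over $[4,\infty)$. Indeed, a measure annihilating either family has identically zero Stieltjes transform.

*Step 1: convergence in probability.* Fix $z$ with $\operatorname{Im}z\ge2$ and a unit vector $y$. Let $G=(z-E)^{-1}$, and let $G_a$ be the same resolvent with $\xi_a$ set to zero. Both have norm at most $1/2$, and
$$G-G_a=\xi_aG_aB_aG=\xi_aGB_aG_a .$$
As $\beta\le1$, the quantities $|\pi_aGy|$ and $|\pi_aG_ay|$ are within a factor of two of each other. The vector $h_a=G_aB_aG_ay$ is independent of $\xi_a$. Exchanging one resolvent at a time gives
$$(G-G_a)y=\xi_a\big(h_a+O(\beta|\pi_aG_ay|)\big),\qquad h_a=GB_aGy+O(\beta|\pi_aGy|).\tag{A.6}$$

Let $\Pi'$ be a deterministic projection of rank $k$. The Efron–Stein inequality, (A.6) and (A.1) give
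$$\mathbb E|\Pi'(G-\mathbb EG)y|^2\le C\sum_as_a\mathbb E\big[|\Pi'GB_aGy|^2+\beta^2|\pi_aGy|^2\big]\le C(k\sigma_*^2+\beta^2).\tag{A.7}$$
In particular, $\operatorname{Var}G_{jj}=O(\beta^2)$.

For a unit vector $x$, (A.6) also gives
$$x^*\mathbb E[EG]y=\sum_a\mathbb E[\xi_ax^*B_a(G-G_a)y]=\sum_as_a\mathbb E[x^*B_aGB_aGy]+O\Big(\beta\sum_as_a|\pi_ax|\,\mathbb E|\pi_aGy|\Big).$$
The remainder is $O(\beta)$ by Cauchy–Schwarz and (A.1).

The matrix $\sum_as_aB_aGB_a$ has diagonal part $\Lambda=\operatorname{diag}(\sum_j\sigma_{ij}^2G_{jj})$ and off-diagonal entries $\sigma_{ij}^2G_{ij}$. The off-diagonal part has absolute row and column sums at most $\sigma_*\le\beta$. Each entry of $\Lambda$ has variance $O(\beta^2)$, so $\mathbb E|(\Lambda-\mathbb E\Lambda)^*x|=O(\beta)$.

Write $\bar G=\mathbb EG$ and $\bar\Lambda=\mathbb E\Lambda$. Since $zG=I+EG$, we have shown that $z\bar G=I+\bar\Lambda\bar G+O(\beta)$ in spectral norm. Subtracting $zm=1+m^2$ gives
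$$z(\bar G-mI)=(\bar\Lambda-mI)\bar G+m(\bar G-mI)+O(\beta).$$
Here $|z|\ge2$, both $|m|$ and $\|\bar G\|_2$ are at most $1/2$, and
$$\|\bar\Lambda-mI\|_2\le\|\bar G-mI\|_2+1-\mu^2 .$$
Hence $\|\bar G-mI\|_2\to0$. By (A.7) and density, $|\Pi(f(E)-\langle f\rangle)y|\to0$ in probability for every $f$, uniformly in $y$.

*Step 2: overwhelming probability.* By density, it suffices to treat $\Delta=(z-E)^{-1}-m(z)I$ for real $z\ge4$. For $|x|\le2$ put
$$\phi(x,E)=\sup_{|w|\le2}\{2w^\top x-w^\top(z-E)w\}-m(z)|x|^2 .$$
This function is convex and $4$-Lipschitz in $E$. When $\|E\|_2\le3$, it equals $x^\top\Delta x$, and $\|\Delta\|_2\le1$.

For $0\le\eta\le1$, let $\phi_\eta$ be the supremum of $\phi(u_j+v,E)$ over $v$ in the range of $U$ with $|v|\le\eta$. It is again convex and $4$-Lipschitz. When $\|E\|_2\le3$,
$$\big|\phi_\eta-\phi_0-2\eta|\Pi\Delta u_j|\big|\le\eta^2 .$$
Fix $\eta>0$. By Step 1, the medians of $\phi_0$ and $\phi_\eta$ are eventually at most $2\eta^2$ in absolute value, uniformly in $j$. By (A.3), $|\phi_0|,|\phi_\eta|\le3\eta^2$ w.o.p. Thus $|\Pi\Delta u_j|\le4\eta$ w.o.p., and a union bound over $j$ completes the proof. ∎

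Let $\chi_k$ be the orthonormal polynomials of the semicircle law. They satisfy
$$x\chi_k=\chi_{k+1}+\chi_{k-1},\qquad \sum_ks^k\chi_k(x)=(1-sx+s^2)^{-1}.$$
For $0<|q|<1$, taking the even part of the generating function gives, on $[-2,2]$,
$$f_q(x):=\frac{1+q}{(1+q)^2-qx^2}=\sum_{k\ge0}q^k\chi_{2k}(x),\qquad g_q(x):=xf_q(x)=(1+q)\sum_{k\ge0}q^k\chi_{2k+1}(x).$$
Therefore
$$\langle f_q\rangle=1,\qquad\langle f_q^2\rangle=\frac1{1-q^2},\qquad\langle g_q\rangle=\langle f_qg_q\rangle=0,\qquad\langle g_q^2\rangle=\frac{1+q}{1-q}.\tag{A.8}$$

We now prove Theorem 3.2, beginning with part (c). All estimates hold w.o.p. and uniformly in $j$.

*Upper bound in (c).* Let $x=u_j+v$, where $v\perp u_j$ and $|v|\le t$. Then $|x|^2\le1/(1-\epsilon^2)$. Put $z=(1+\epsilon)^2/\epsilon>4$, so that $z-E^2$ is positive definite. By Cauchy–Schwarz,
$$1=(u_j^\top x)^2\le x^\top(z-E^2)x\cdot u_j^\top(z-E^2)^{-1}u_j .$$
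Since $(z-E^2)^{-1}=\frac{\epsilon}{1+\epsilon}f_\epsilon(E)$, Lemma A.1 gives
$$|Ex|^2\le\frac{(1+\epsilon)^2}{\epsilon(1-\epsilon^2)}-\frac{1+\epsilon}{\epsilon}+o(1)=\kappa^2+o(1).\tag{A.9}$$
Applying this to each column of $U+V$ gives $\Psi_+\le(\kappa+o(1))L$.

*Lower bound in (c).* Put $w=g_{-\epsilon}(E)u_j$ and $h=(f_{-\epsilon}(E)-I)u_j$. By Lemma A.1 and (A.8),
$$|w|=\kappa^{-1}+o(1),\qquad|h|=t+o(1),\qquad|\Pi w|+|\Pi h|=o(1).$$
The definition of $f_{-\epsilon}$ gives $Ew=(1-\epsilon)u_j-\epsilon^{-1}(1-\epsilon)^2h$. So, for $x$ as above,
$$w^\top\Pi_\perp Ex\ge(1-\epsilon)-\frac{(1-\epsilon)^2t^2}{\epsilon}-o(1)=\kappa^{-2}-o(1).$$
Thus $|\Pi_\perp Ex|\ge\kappa^{-1}-o(1)$, and $\Psi_-\ge(\kappa^{-1}-o(1))L$.

*Attainment in (c).* Take $q=\pm\epsilon$, and put $V_1=\Pi_\perp f_q(E)U$ and $N=V_1^\top V_1$. Lemma A.1 gives
$$V_1e_j=(f_q(E)-I)u_j+o(1),\qquad Ne_j=U^\top(f_q^2-f_q)(E)u_j+o(1)=t^2e_j+o(1).$$
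When $d$ grows, this does not control $\|V_1\|_2$, so we adjust the singular values.

Let $\psi(s)=ts^{-1/2}$ for $s\ge t^2/4$, and $\psi(s)=0$ otherwise. Choose an $n\times d$ matrix $J$ with $J^\top J=\mathbf 1_{[0,t^2/4)}(N)$ and with columns orthogonal to those of $U$, $V_1$ and $g_q(E)U$. This is possible because $n\ge4d$. Then
$$V=V_1\psi(N)+tJ$$
satisfies $U^\top V=0$ and $V^\top V=t^2I$.

For $s\ge0$ we have $|\psi(s)-1|+\mathbf 1_{[0,t^2/4)}(s)\le C|s-t^2|$. The spectral theorem therefore gives
$$|(V-V_1)e_j|\le C|(N-t^2I)e_j|=o(1).$$
Hence $y_j:=\Pi_\perp E(U+V)e_j=g_q(E)u_j+o(1)$. By Lemma A.1 and (A.8),
$$|y_j|=\sqrt{\frac{1+q}{1-q}}+o(1),\qquad V^\top y_j=\psi(N)U^\top(f_qg_q)(E)u_j+o(1)=o(1).\tag{A.10}$$
The first identity gives $\Psi(V)=(\kappa^{\pm1}+o(1))L$, which completes (c). The second is used for Theorem 5.5.

*Part (a).* By (A.4), $\Psi(0)=\tau+O(\delta L)$. Also $|\Psi(V)-\Psi(0)|\le t\|E\|_2L$, so (A.2) gives the first bound.

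For the second bound we add noise to equalize the rows. Put $c_i=1+n^{-1/2}-D_{ii}$. Let $E'$ be symmetric and independent of $E$, with independent entries $\pm(c_ic_j/\sum_kc_k)^{1/2}$ carrying uniform signs. These entries are at most $2n^{-1/4}$ in absolute value, and every row of $E+E'$ has total variance $1+n^{-1/2}$.

The function
$$F(E)=\sup\{|E(u_j+v)|:\ v\perp u_j,\ |v|\le t\}$$
is convex and $O(1)$-Lipschitz. After rescaling, (A.9) applies to $E+E'$ with the rank-one projection $u_ju_j^\top$. Since $F(E+E')=O(n)$ always, Jensen's inequality gives
$$\mathbb EF(E)\le\mathbb EF(E+E')\le\kappa+o(1).$$
Now (A.3) and a union bound over $j$ give the second bound.

*Part (b).* Choose a deterministic $n\times d$ matrix $U'$ with orthonormal columns orthogonal to $U$. Averaging $\Psi(V)^2$ over $V=\pm tU'$ gives
$$\Psi_+^2\ge\Psi(0)^2+t^2\|\Pi_\perp EU'S^{-1}\|_F^2 .$$
Apply (A.4) to the columns of $U$ and $U'$. ∎

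### A.3. Proofs of Theorems 4.1 and 4.2

We first record three elementary facts.

(i) If $\hat U$ has slope $V$, then
$$\|V\|_F(1+\|V\|_2^2)^{-1/2}\le\operatorname{err}(\hat U)\le\|V\|_F .$$
Indeed, $\operatorname{err}(\hat U)^2=\sum_j4\sin^2(\theta_j/2)$ in terms of the canonical angles, and $\sin\theta\le2\sin(\theta/2)\le\tan\theta$. Moreover, $\hat U=(U+V)H$, where $H=U^\top\hat U$ and $\|H^{-1}\|_2^2=1+\|V\|_2^2$.

(ii) If $\|Y\|_2\le\lambda/2$, then $US+Y$ has full rank and slope
$$V=\Pi_\perp YS^{-1}(I+U^\top YS^{-1})^{-1}.$$
Hence $\|V\|_2\le2\|Y\|_2/\lambda$ and $\|V-\Pi_\perp YS^{-1}\|_F\le2\|Y\|_2^2L/\lambda$.

(iii) If $\hat U$ has slope $V$, then
$$\hat U^\top A\hat U=H^\top\big(S+(U+V)^\top E(U+V)\big)H .$$
Its inverse has norm $O(1/\lambda)$ when $\|V\|_2$ is bounded and $\|E\|_2/\lambda$ is small enough.

*Proof of Theorem 4.2.* Since $\Pi_\perp A=\Pi_\perp E$, we have
$$\Pi_\perp\hat U=\Pi_\perp E\hat U\hat S^{-1}-\Pi_\perp R\hat S^{-1}.$$
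Thus (1.2) implies $\|\Pi_\perp\hat U\|_2\le\epsilon$, and $\hat U$ has a slope $V\in\mathcal Z(t)$. The range of $A\hat U$ is that of $US+E(U+V)$. The formula for $\operatorname{err}(A\hat U)$ follows from (i) and (ii).

For the converse, let $V\in\mathcal Z(t')$, and let $\hat U$ be an orthonormal basis for the range of $U+V$. Put $S_*=\hat U^\top A\hat U$, which is invertible by (iii). Then $A\hat US_*^{-1}=\hat U+T$ with $\hat U^\top T=0$. The norm $\|T\|_2$ is the tangent of the largest canonical angle between the ranges of $\hat U$ and $A\hat U$. By (ii) and the triangle inequality for this angle, $\|T\|_2\le t'+o(1)$.

Fix $s\in(t',t)$ and set $\hat S=(1+s^2)S_*$. For large $n$,
$$\|R\hat S^{-1}\|_2=\frac{\|T-s^2\hat U\|_2}{1+s^2}\le\frac{s}{\sqrt{1+s^2}}<\epsilon .$$
By (iii), $\nu\|\hat S^{-1}\|_2=o(1)$, so (1.2) holds. ∎

*Proof of Theorem 4.1.* Put $\omega=\|E\|_2+r$. A pair in $\mathcal A(r)$ lies in $\mathcal B(1/2)$, so it has a slope $V$ with $\|V\|_2\le1/\sqrt3$. Multiplying $A\hat U-R=\hat U\hat S$ by $H^{-1}$ shows that $\hat U$ has the same range as $US+Y$, where
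$$Y=E(U+V)-RH^{-1},\qquad\|Y\|_2\le2\omega .$$
By (ii), $\|V\|_2\le4\omega/\lambda$. The matrix $Z=-\Pi_\perp RH^{-1}/\|H^{-1}\|_2$ lies in $\mathcal Z(r)$, and
$$\|\Pi_\perp Y-\Pi_\perp EU-Z\|_2\le\|E\|_2\|V\|_2+r\|V\|_2^2\le4\omega^2/\lambda .$$
Using (ii) again,
$$\|V-(\Pi_\perp EU+Z)S^{-1}\|_F\le C\omega^2L/\lambda .\tag{A.11}$$
Together with (i), this proves one inclusion.

For the other inclusion, take any $Z\in\mathcal Z(r)$. By Weyl's inequality, the $d$ eigenvalues of $A$ of largest magnitude and their eigenvectors form a pair in $\mathcal A(0)$. Let $V_0$ be its slope, which satisfies (A.11) with zero in place of $Z$. Put
$$\Delta=(1+4\|E\|_2/\lambda)^{-1}ZS^{-1},\qquad V=V_0+\Delta .$$
Then $\|V\|_2\le5\omega/\lambda$, and $V$ satisfies (A.11) for the given $Z$. It remains to show that $V$ is the slope of an accepted pair.

Define
$$\mathcal R(V)=A(U+V)-(U+V)U^\top A(U+V)=\Pi_\perp E(U+V)-VS-VU^\top E(U+V).$$
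The range of $U+V_0$ is invariant under $A$, so $\mathcal R(V_0)=0$. Therefore
$$\mathcal R(V)=-\Delta S+\Pi_\perp E\Delta-\Delta U^\top E(U+V)-V_0U^\top E\Delta .$$
This has norm at most $\|\Delta S\|_2(1+4\|E\|_2/\lambda)\le r$.

Let $\hat U=(U+V)H$ be an orthonormal basis, and put $\hat S=\hat U^\top A\hat U$. Then $R=(I-\hat U\hat U^\top)\mathcal R(V)H$ has norm at most $r$. By (iii), $(r+\nu)\|\hat S^{-1}\|_2\le1/2$ when $c$ is small. The pair lies in $\mathcal A(r)$. Since $\mathcal Z(r)$ is connected, the objective defining $F_\pm(r)$ takes every value in $[F_-(r),F_+(r)]$, and (i) finishes the proof. ∎

### A.4. Proofs of the results in Section 5

*Proof of Theorem 5.1 and Corollary 5.2.* The theorem follows from Theorems 3.1 and 4.1 and (A.2). For the corollary, (3.1) gives
$$\tau^2+r^2L^2\le e_+(r)^2\le(\tau+rL)^2,$$
while $c_0\sigma L\le\tau\le\sigma L$. For balanced noise, $\|\Gamma^{1/2}-\sigma I\|_2=o(\sigma)$, so $e_+(r)=(1+o(1))(\sigma+r)L$. ∎

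*Proof of Theorem 5.3 and Corollary 5.4.* We have $|\Psi(V)-\Psi(V')|\le\|E\|_2L\|V-V'\|_2$. Letting $t'\uparrow t$ in Theorem 4.2 shows that the supremum and infimum of $\operatorname{err}(A\hat U)$ over $\mathcal B(\epsilon)$ are $\Psi_\pm+o(\sigma L)$ w.o.p. Theorem 3.2 now gives Theorem 5.3.

The sets $\mathcal B(\epsilon)$ increase with $\epsilon$. If $\epsilon_n\to0$, apply part (a) with arbitrarily small fixed $\epsilon$. Otherwise, apply part (b) along a subsequence on which $\epsilon_n$ is bounded away from zero. ∎

*Proof of Theorem 5.5.* Set $\sigma=1$. Fix $\epsilon'<\epsilon$, with corresponding values $t'$ and $\kappa'$. It suffices to prove both claims with $\kappa'$ in place of $\kappa$, and then let $\epsilon'\uparrow\epsilon$ slowly.

(a) Take the matrix $V$ constructed in Appendix A.2 with $q=\epsilon'$. By Theorem 4.2 it is the slope of a pair in $\mathcal B(\epsilon)$. Let $\tilde V$ be the slope of $A\hat U$. By (ii),
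$$\|\tilde V\|_2=o(1),\qquad\|\tilde V-[y_1,\dots,y_d]S^{-1}\|_F=o(L).$$

The range $\mathcal K$ of $[\hat U,A\hat U]$ is that of $[U+\tilde V,(V-\tilde V)/t']$. This matrix is within $o(1)$ in spectral norm of $[U,V/t']$, which has orthonormal columns. So $\dim\mathcal K=2d$, and the projection onto $\mathcal K$ is
$$\Pi_{\mathcal K}=\Pi+VV^\top/t'^2+o(1).$$
By (A.10), $|(I-\Pi_{\mathcal K})y_j|=\kappa'+o(1)$. The columns of $U+\tilde V$ lie in $\mathcal K$, so
$$\|(I-\Pi_{\mathcal K})U\|_F=\|(I-\Pi_{\mathcal K})\tilde V\|_F=(\kappa'+o(1))L .\tag{A.12}$$
The left side is a lower bound for the error of any $\check U$ with columns in $\mathcal K$.

(b) Truncating the GOE entries symmetrically at $\log n/\sqrt n$ leaves $E$ unchanged w.o.p. and gives balanced noise satisfying Assumption 1. Fix $U_0$, let $A_0=U_0SU_0^\top+E_0$ with $E_0$ a GOE matrix, and construct $(\hat U,\hat S)$ and $\mathcal K$ as in (a).

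Let $Q$ be an independent Haar orthogonal matrix. Given $Q$, the matrix $QA_0Q^\top$ is an instance of the model with $U=QU_0$, and $(Q\hat U,\hat S)$ is accepted for it. The rule receives $(Q\hat U,\hat S,QA_0\hat U)$.

Given $(E_0,Q)$, let $Q'$ be Haar on the orthogonal maps that fix $\mathcal K$ pointwise. Replacing $Q$ by $QQ'$ preserves its joint law with $E_0$ and leaves the rule's input unchanged. The error thus has the law of $\min_W\|\check U-Q'U_0W\|_F$, where $\check U=Q^\top\Phi(Q\hat U,\hat S,QA_0\hat U)$ does not depend on $Q'$.

Put $N_0=(I-\Pi_{\mathcal K})U_0$, and let $\mathcal L$ be the range of $(I-\Pi_{\mathcal K})\check U$. The squared error is at least
$$\|(I-\Pi_{\mathcal L})Q'N_0\|_F^2=\|N_0\|_F^2-\|\Pi_{\mathcal L}Q'N_0\|_F^2 .$$
Given $(E_0,Q)$, the last term has mean at most $d\|N_0\|_F^2/(n-2d)=o(\|N_0\|_F^2)$. Markov's inequality and (A.12) give the claim for random $Q$. By Fubini's theorem, some deterministic $Q$ has the same property. ∎

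*Proof of Corollary 5.6.* By Theorem 4.2, $\hat U$ has a slope with $\|V\|_2\le2\epsilon$. Put
$$T=U+V,\qquad K=S^{-1/2}T^\top ETS^{-1/2},\qquad L'=\|S^{-1/2}\|_F .$$
Then $\|K\|_2=O(\delta)$ w.o.p., so $T^\top AT=S^{1/2}(I+K)S^{1/2}$ is positive definite. Since $\tilde X\tilde X^\top=AT(T^\top AT)^{-1}T^\top A$, the matrix $\tilde X$ agrees, up to a right orthogonal factor, with
$$X'=(X+ETS^{-1/2})(I+K)^{-1/2}.$$

Write $(I+K)^{-1/2}=I+K\varphi(K)$, where $\|\varphi(K)\|_2\le1$. By (A.4),
$$\|XK\|_F=\|T^\top ETS^{-1/2}\|_F=O\big((\epsilon+\delta)\sigma L'\big),\qquad\|\Pi EUS^{-1/2}\|_F=O(\delta\sigma L').$$
Hence
$$\|X'-X-\Pi_\perp EUS^{-1/2}\|_F=O\big((\epsilon+\delta)\sigma L'\big).$$
The Procrustes error lies between $\|\Pi_\perp(X'-X)\|_F$ and $\|X'-X\|_F$. By (A.4), both equal $C(P)+O((\epsilon+\delta)\sigma L')$. Finally, $C(P)\ge c_0\sigma L'$. ∎
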